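# Expected Optimal Cost of Random Bipartite Matching with Power-Law Edge Costs: A Uniform Formula and Its Exact Finite-Size Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum-cost matching of $m$ demand vertices into $n\ge m$ supply vertices when the edge costs are i.i.d. with distribution function $(x/R)^D$. Shen, Zhai and Ouyang (2024) showed that the expected cost per match approaches the nearest-neighbor cost when $n\gg m$, and gave heuristic formulas for other sizes. For every real $D\ge1$, we prove that this cost equals $Rn^{-1/D}[f_D(m/n)+O(1/n)]$ uniformly over $1\le m\le n$, where $f_D$ is determined by a one-dimensional integral equation. We also find the exact coefficient of $1/n$, for both unbalanced and balanced problems. In the balanced case, this coefficient disproves the replica prediction of Caracciolo, D'Achille, Malatesta and Sicuro (2017) for all sufficiently large $D$.

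## 1. Introduction

### 1.1 Background

A single instance of minimum-cost bipartite matching is easy to solve. Planning a service such as a taxi fleet requires the mean optimal cost over random instances, as a function of the numbers of customers and vehicles. These numbers are finite and usually unequal, so a useful formula needs an error bound that covers all sizes.

### 1.2 Random Bipartite Matching Problem

Shen et al. (2024) study three random bipartite matching problems (RBMPs). Their main results concern RBMP-I, which has i.i.d. costs, under the distribution function $(x/R)^D$ on $[0,R]$. Let $C^*(m,n)$ be the cost paid by a random demand vertex in the optimal matching, and put $\alpha=m/n$. Using greedy matching, their Proposition 3 and Lemma 5 give
$$0\le \frac{\mathbb E[C^*(m,n)]}{\mathbb E[C^*(1,n)]}-1\le\frac{-\alpha^{-1}\ln(1-\alpha)-1}{\Gamma(1+1/D)}.\tag{1}$$
This identifies the optimal cost as $\alpha\to0$ (their Proposition 4). It does not identify the cost at any positive ratio, and it diverges as $\alpha\to1$.

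### 1.3 Contribution

Theorem 1 replaces (1) by
$$\Big|\frac{n^{1/D}}{R}\,\mathbb E[C^*(m,n)]-f_D(m/n)\Big|\le\frac{A_D}{n}\qquad\text{for all }1\le m\le n,\tag{2}$$
where $A_D$ depends only on $D$. The order $1/n$ cannot be improved. Theorem 2 finds the exact coefficient of $1/n$. Theorem 3 shows that, for $m=n$, this coefficient minus the replica prediction is asymptotic to $-(\zeta(2)-1)(2-\zeta(2))D^{-3}$ as $D\to\infty$.

Section 2 reviews earlier work. Section 3 proves Theorems 1 and 2, Section 4 treats the replica prediction, and Section 5 concludes. Two appendices contain technical estimates.

## 2. Literature Review

Mézard and Parisi (1985) predicted the limiting cost of balanced problems. Aldous (2001) proved the prediction for $D=1$, and Wästlund (2012) proved convergence for $D\ge1$. Salez (2015) showed that the limiting equation has a unique solution, and Larsson (2021) treated $0<D<1$. More recently, Shkrob (2026) computed the limiting free energy for all $D>0$, and Mordant (2026) proved a central limit theorem for uniform costs.

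At finite sizes, the exact formulas of Linusson and Wästlund (2004) and Nair et al. (2005) require exponential costs, which correspond to $D=1$. Parisi and Ratiéville (2002) computed the balanced $1/n$ term for $D=1$ by the non-rigorous replica method. Caracciolo et al. (2017) extended that computation to all $D$. For $D>1$, we know of no earlier proof of an $O(1/n)$ error, even when $m=n$.

| Work | Costs | Sizes | Result |
|---|---|---|---|
| Linusson–Wästlund; Nair et al. | exponential | all | exact mean |
| Wästlund; Salez | $D\ge1$ | balanced | limit |
| Caracciolo et al. (2017) | $D>0$ | balanced | predicted $1/n$ term |
| Shen et al. | integer $D$ | all | bound (1), heuristic formula |
| **This paper** | $D\ge1$ | all | uniform $O(1/n)$ error, exact $1/n$ term |

Our starting point is an exact representation of the mean (Lemmas 1 and 2). It is a tool, for which we give a full proof and claim no priority. Its ingredients have the following precedents.

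- The tree in Lemma 1, in the case $a=0$, appears in Caracciolo, Sicuro and Sportiello (2026). Indexing such trees by degree vectors is familiar from Postnikov (2009).
- The exchangeability count resembles that of Campi and Garatti (2008).
- The exponential weights recall the urn model of Buck, Chan and Robbins (2002).
- Mordant (2026) uses an exact law of the dual prices for uniform costs.

We then apply a von Mises expansion to a semi-discrete transport cost. The Laplacian form of the Hessian in such problems is standard (Kitagawa et al., 2019).

## 3. RBMP-I

### 3.1 Problem Definition

Fix a real $D\ge1$, and set $\Lambda(t)=t_+^D$ and $\lambda(t)=Dt^{D-1}\mathbf 1_{t>0}$. Demand vertices are the rows of the cost matrix, and supply vertices are its columns. Multiply all costs by $n^{1/D}/R$, so that each has survival function $(1-\Lambda(t)/n)_+$. We seek
$$\mathcal C(m,n)=n^{1/D}\,\mathbb E[C^*(m,n)]/R .$$
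Constants in $\lesssim$ and $O(\cdot)$ depend only on $D$ and on the order of any moment involved.

Given prices $p\in\mathbb R^n$, a row $c$ *selects* the column minimizing $c_j+p_j$. An edge attaining this minimum is *tight*. Let $q_j(p)$ be the probability that a fresh row selects $j$. For a probability vector $q$, let $\Psi(q)$ be the infimum of $\mathbb E c_J$ over random indices $J$ with law $q$, which may depend on $c$. For every $p$,
$$\Psi(q)\ge \mathbb E\min_j(c_j+p_j)-\sum_jq_jp_j.\tag{3}$$
If $q=q(p)$, equality holds and the selected column attains the infimum.

### 3.2 Exact Matching Probabilities

**Lemma 1.** *Let the rows be i.i.d. with a density on $\mathbb R^N$. For a set $B$ of $N-1$ rows, let $p_j(B)$ be the least cost of matching $B$ onto the columns other than $j$. Almost surely, these $N$ optimal matchings are tight for $p(B)$. Moreover, $q(p(B))$ is uniform on the probability simplex.*

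**Proof.** Assume $N\ge2$. Fix $a\in\mathbb Z_{\ge0}^N$ with sum $r$, and take $N-1+r$ rows. Consider the transportation problem in which each row supplies $1$ and column $j$ demands $a_j+1-1/N$. Almost surely it has a unique optimal plan, supported on a forest. Each component has integer total demand, so the forest is a spanning tree.

Deleting a row of degree $d\ge2$ leaves branches with $n_1,\dots,n_d$ columns. The flow into branch $l$ lies in $(0,1)$ and is congruent to $-n_l/N$ modulo $1$, so it equals $1-n_l/N$. These flows sum to $d-1$, which forces $d=2$. Counting edges shows that exactly $N-1$ rows have degree two. Call this set $B_0$.

Root the tree at column $j$ and match each row of $B_0$ to its child. This matching omits $j$ and is tight for optimal dual prices $w$. It is therefore optimal among matchings omitting $j$, and $p_j(B_0)=w_j+\text{const}$. Taking $a=0$ proves the first assertion.

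By the flow values above, the plan restricted to $B_0$ is the average of these $N$ matchings. It delivers $1-1/N$ to each column. Hence $B_0$ is *good*: for every $j$, exactly $a_j$ of the other rows select $j$ under $p(B_0)$. Ties have probability zero, because for each fixed $B$ the other rows are independent of $p(B)$.

Conversely, let $B$ be good. Average its $N$ optimal matchings and add the selections of the other rows. This plan is feasible and tight for $p(B)$, so it is the optimal plan. Its split rows lie in $B$, so $B=B_0$.

Thus exactly one set is good, and exchangeability gives
$$\frac{r!}{\prod_j a_j!}\,\mathbb E\prod_jq_j(p(B))^{a_j}=\binom{N-1+r}{r}^{-1}.$$
These are the moments of the uniform law. ∎

Let $X_1,\dots,X_n$ be i.i.d. standard exponentials with order statistics $X_{(i)}$. Define
$$Z_j=\min(X_j,X_{(m)}),\qquad T=\sum_jZ_j,\qquad Y_j=\frac{nZ_j}{T},\qquad\hat\mu=\frac1n\sum_j\delta_{Y_j}.\tag{4}$$

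**Lemma 2.** *For $1\le m\le n$, $\ \mathcal C(m,n)=\mathbb E\,\Psi(Y_1/n,\dots,Y_n/n)$.*

**Proof.** Fix a set $S$ of $m-1$ columns. Merge its complement $F$ into one column $*$ of cost $\min_{j\in F}c_j$, and apply Lemma 1 to the first $m-1$ rows. Give every column of $F$ the price of $*$, obtaining $p\in\mathbb R^n$.

Since $|F|\min_FX_j$ is a standard exponential, $q(p)$ is distributed as the normalization of the vector with entries $X_j$ on $S$ and $\min_FX_j$ on $F$. Let $\mathcal E_S$ be the event that every entry of $q(p)$ on $S$ is smaller than those on $F$. Then $\mathbb P(\mathcal E_S)=\binom n{m-1}^{-1}$.

By symmetry of the columns, $p_j\le p_l$ implies $q_j(p)\ge q_l(p)$. So on $\mathcal E_S$ the prices on $S$ exceed the common price on $F$, and every tight matching that covers $S$ is optimal for its rows. By Lemma 1, the optimal matching of the first $m-1$ rows then uses exactly $S$. Likewise, the optimal matching of all $m$ rows gives the last row the column it selects under $p$.

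The events $\mathcal E_S$ are therefore disjoint, and they partition the sample space up to a null set. Using on each event its own $p$, we find that $q(p)$ has the law of $(Y_j/n)_j$. Given the first $m-1$ rows, the last row has expected cost $\Psi(q(p))$. Exchangeability of the rows finishes the proof. ∎

### 3.3 Price Functions

Let $\mathcal P$ be the set of probability measures on $(0,\infty)$ with mean $1$ and finite fourth moment. Put $\sigma=\sigma(\mu)=\int x^2d\mu\ge1$. Convergence in $\mathcal P$ means weak convergence with bounded fourth moments. Conditional expectations on finer and finer finite partitions show that finitely supported measures are dense.

A *price function* for $\mu\in\mathcal P$ is a continuous $v:(0,\infty)\to\mathbb R$ with $v(1)=0$ such that, for all $u$ and $x$,
$$H(u):=\int\Lambda(u-v(x))\,\mu(dx)<\infty,\qquad G(v(x))=x,\quad\text{where } G(y):=\int_{\mathbb R}\lambda(u-y)e^{-H(u)}du.\tag{5}$$
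The condition $v(1)=0$ only fixes a translation.

The function $H$ is convex, and $h=e^{-H}$ is the survival function of a variable $U$ with density $H'h$. Thus $G(y)=\mathbb E\Lambda(U-y)$ is convex and $C^1$, with $G'<0$, and $v=G^{-1}$.

We work in $L^2(h\,du)$. Put $a_x=\lambda(\cdot-v(x))$ and $b_x=|v'(x)|a_x=\partial_x\Lambda(\cdot-v(x))$. Then
$$H'=\int a_x\,\mu(dx),\qquad\langle a_x,H'\rangle=-G'(v(x))=1/|v'(x)|.\tag{6}$$
Define
$$K=\int|v'(x)|\,a_x\otimes a_x\,\mu(dx),\qquad\tau_j(\mu)=\iint\Lambda(u-v(x))^jh(u)\,du\,\mu(dx),\qquad\psi=D\tau_1.$$
By (6), $KH'=H'$. The next lemma supplies a spectral gap that is uniform in $\mu$.

**Lemma 3.** *Every price function satisfies, for $s\ge0$,*
$$\int(u-v(x))_+^s\,a_x\,h\,du\lesssim x(x+\sigma)^{s/D},\qquad h(u)\le e^{-(u-e)_+/(e^2\sigma)},\tag{7}$$
$$\langle a_x,a_{x'}\rangle\ge\frac{xx'}{\max(x,x')^{1/D}},\qquad|v'(x)|\le\frac{(x+\sigma)^{1/D}}{x}.\tag{8}$$
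*Moreover, $I-K$ is invertible on $H'^\perp$, and its inverse has norm $\lesssim\sigma^2$.*

**Proof.** Choose $u_0$ with $H(u_0)=1$, and put $t_x=(u_0-v(x))_+$. Since $x=\mathbb E\Lambda(U-v(x))\ge t_x^D/e$, we have $t_x\le(ex)^{1/D}$. In particular, $u_0\le e$. By Cauchy–Schwarz, and Jensen's inequality for the probability measure $x\,\mu(dx)$,
$$1=\Big(\int t_x^Dd\mu\Big)^2\le H'(u_0)\int t_x^{D+1}d\mu\le H'(u_0)\,e^2\sigma^{1/D}.$$
So $H'\ge\theta:=e^{-2}\sigma^{-1/D}$ beyond $u_0$, which gives the bound on $h$.

Let $N_s=\int_0^\infty t^{s+D-1}h(v(x)+t)\,dt$, so that $N_0=x/D$. Split the integral at $t_x$, use $h\le H'h/\theta$ beyond it, and integrate by parts. This gives
$$N_{s+1}\le\big(t_x+(s+D)/\theta\big)N_s .$$
Hence (7) holds for integer $s$, and for other $s$ by Hölder's inequality. In particular, $\|a_x\|^2\lesssim x(x+\sigma)^{1-1/D}$.

Let $x\ge x'$. The measure $h\,du$ on $(v(x),\infty)$ has mass $\mathbb E(U-v(x))_+\le x^{1/D}$. The functions $a_x$ and $a_{x'}$ are nondecreasing and have integrals $x$ and $x'$ against it. Chebyshev's association inequality gives the first part of (8). By (6) and Jensen's inequality,
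$$1/|v'(x)|\ge x\int x'(x+x')^{-1/D}\mu(dx')\ge x(x+\sigma)^{-1/D}.$$

Now $|v'(x)|\,\|a_x\|^2\lesssim x+\sigma$, so $K$ is positive semidefinite and of trace class. Let $f\perp H'$ be a unit eigenvector with eigenvalue $\rho>0$, and set $r(x)=\langle b_x,f\rangle$. Then $\int r\,a_x\,d\mu=\rho f$ and $\int r^2/|v'|\,d\mu=\rho$.

Put $\omega(x)=x(1+x)^{-1/D}$, and let $\bar r$ be the mean of $r$ with weight $\omega\,d\mu$. We have $\langle a_x,a_{x'}\rangle\ge\omega(x)\omega(x')$ and $\int\omega\,d\mu\ge(1+\sigma)^{-1}$. Therefore, by (6),
$$\rho-\rho^2=\frac12\iint\langle a_x,a_{x'}\rangle\big(r(x)-r(x')\big)^2d\mu\,d\mu\ \ge\ \frac1{1+\sigma}\int(r-\bar r)^2\omega\,d\mu .$$
Since $f\perp H'$, we also have $\rho=\int(r-\bar r)\langle a_x,f\rangle\,d\mu$. Hence
$$\rho^2\le\int(r-\bar r)^2\omega\,d\mu\int\frac{\|a_x\|^2}{\omega(x)}\,d\mu\lesssim\sigma^2(\rho-\rho^2).$$
Thus $\rho<1$ and $(1-\rho)^{-1}\lesssim\sigma^2$. ∎

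Let $Q$ equal $(I-K)^{-1}$ on $H'^\perp$ and vanish on $H'$. Define $k_\mu(x,x')=\langle b_x,Qb_{x'}\rangle$. Lemma 3 gives
$$|k_\mu(x,x')|\lesssim\sigma^4\,(x^{-1/2}+x^{1/2})(x'^{-1/2}+x'^{1/2}).\tag{9}$$

**Lemma 4.** *Each $\mu\in\mathcal P$ has exactly one price function $v_\mu$. If $\mu_N\to\mu$ in $\mathcal P$, then $v_{\mu_N}$, $v'_{\mu_N}$ and $k_{\mu_N}$ converge locally uniformly to their counterparts for $\mu$, and $\tau_j(\mu_N)\to\tau_j(\mu)$ for $j=1,2$.*

**Proof.** *Uniqueness.* Take a Poisson process of points $(x,c)$ with intensity $\mu(dx)\lambda(c)\,dc$. For a price function $v$, the value $c+v(x)$ has a unique minimizer almost surely. The first coordinate of the minimizer has law $G(v(x))\mu(dx)=x\,\mu(dx)$.

Let $v+w$ be another price function. If the two minimizers differ, then $w$ is strictly smaller at the second. The two values of $w$ have the same law, so the minimizers coincide almost surely.

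Suppose $w$ is not $\mu$-a.e. constant. Choose $\epsilon>0$ and compact sets $B_1,B_2$ of positive mass with $\min_{B_1}w>\max_{B_2}w+\epsilon$. With positive probability, the best point for $v$ has $x\in B_1$, the second best has $x\in B_2$, and their values differ by less than $\epsilon$. The minimizers then differ, a contradiction. So $w$ is a.e. constant, and the two functions $G$ are translates. The normalization forces $w=0$.

*Finite support.* Let $\mu=\sum_j\pi_j\delta_{x_j}$, and let $\tilde c_j$ be independent with survival functions $e^{-\pi_j\Lambda}$. The concave function
$$\mathcal F(\pi,v)=\mathbb E\min_j(\tilde c_j+v_j)-\sum_j\pi_jx_jv_j\tag{10}$$
of $v$ is translation invariant, and tends to $-\infty$ as $\max v_j-\min v_j\to\infty$. Its partial derivatives are $\pi_j(G(v_j)-x_j)$. A suitably translated maximizer thus gives the price function $G^{-1}$. The maximum is the mean cost of the selected index, namely $\sum_j\pi_j\int(u-v_j)a_{x_j}h\,du=\psi(\mu)$.

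*Limits.* Suppose $\mu_N\to\mu$ and $\mu_N$ has price function $v_N$. By (8), every subsequence has a further subsequence along which $v_N$ converges locally uniformly to some $v$. Also by (8), $\Lambda(u-v_N(x))\lesssim u_+^D+\sigma(\mu_N)x$, so $H_N\to H$ pointwise. The bound on $h_N$ then gives $G_N\to G$ locally uniformly. So $v$ is a price function for $\mu$.

This proves existence and, by uniqueness, convergence of the whole sequence. Convexity gives $G_N'\to G'$, and hence $v_N'\to v'$, locally uniformly.

Identify $L^2(h_Ndu)$ with $L^2(du)$ through multiplication by $\sqrt{h_N}$. By dominated convergence, the $x$-integrands defining $H'$, $K$, $\tau_1$ and $\tau_2$ converge in norm, locally uniformly in $x$. By Lemma 3 they are bounded by a constant times $1+x^3$. These four objects therefore converge in norm. So does $Q=(I-K+\Pi)^{-1}-\Pi$, where $\Pi$ is the orthogonal projection onto $H'$. ∎

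**Lemma 5.** *For $\mu,\nu\in\mathcal P$, let $\mu_t=(1-t)\mu+t\nu$ and $\Delta(x)=(\nu-\mu)(x,\infty)$. Then*
$$\psi(\nu)-\psi(\mu)=-\int v_\mu\Delta\,dx+\int_0^1(1-t)\iint k_{\mu_t}(x,x')\Delta(x)\Delta(x')\,dx\,dx'\,dt.\tag{11}$$

**Proof.** First let the supports be finite, and write $\mu_t=\sum_j\pi_j(t)\delta_{x_j}$. For $0<t<1$, the Hessian of (10) in $v$ is minus the Laplacian with positive edge weights $\pi_j\pi_l\langle a_{x_j},a_{x_l}\rangle$. So the maximizer, with one coordinate fixed, is $C^1$ in $t$. By the envelope theorem,
$$\frac d{dt}\psi(\mu_t)=-\sum_j\dot\pi_j\Big(x_jv_j+\int\Lambda(u-v_j)h\,du\Big)=-\int v_{\mu_t}\Delta\,dx .$$
The last step holds because the bracket, as a function of $x$, has derivative $v(x)$, and $\int\Delta\,dx=0$.

Put $g=\sum_j\dot\pi_j\Lambda(\cdot-v_j)=\int b_x\Delta(x)\,dx$. When we differentiate again, the terms in $\dot v_j$ cancel because $G(v_j)=x_j$. This leaves $\frac{d^2}{dt^2}\psi(\mu_t)=\langle g,\dot H\rangle$.

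Differentiating $G(v_j)=x_j$ gives $\dot v_j=-\langle b_{x_j},\dot H\rangle$. Hence
$$\dot H=g-\sum_j\pi_j\dot v_ja_{x_j}=g+K\dot H .$$
So $g\perp H'$ and $\langle g,\dot H\rangle=\langle g,Qg\rangle$. Taylor's formula, with Lemma 4 at the endpoints, gives (11).

For general $\mu$ and $\nu$, approximate by finitely supported measures. The functions $\Delta_N$ converge a.e. and are bounded by a constant times $\min(1,x^{-4})$. Lemma 4, (8), (9) and dominated convergence complete the proof. ∎

The next lemma connects $\psi$ to the power-law problem.

**Lemma 6.** *For every realization of (4),*
$$\Big|\Psi(Y_1/n,\dots,Y_n/n)-\psi(\hat\mu)+\frac{\tau_2(\hat\mu)}{2n}\Big|\le\frac{\tau_3(\hat\mu)}{2n^2}.$$

**Proof.** Let $\tilde c_j$ be independent with survival function $e^{-\Lambda/n}$. We may realize the costs as $c_j=[n(1-e^{-\tilde c_j^D/n})]^{1/D}$. Put $v_j=v_{\hat\mu}(Y_j)$, and let $J$ minimize $\tilde c_j+v_j$. Then $\mathbb P(J=j)=Y_j/n$ and $\mathbb E\,\tilde c_J^{\,1+lD}=D\tau_{l+1}$.

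For $s>0$ we have $((1-e^{-s})/s)^{1/D}\le1-s/(2D)+s^2/(6D)$. Hence
$$\Psi\le\mathbb Ec_J\le\psi-\frac{\tau_2}{2n}+\frac{\tau_3}{6n^2}.$$
For the lower bound, use $1\ge(1-s)_+e^s\ge1-(s^2+s^3)/2$ with $s_j=\Lambda(u-v_j)/n$:
$$\mathbb E\min_j(\tilde c_j+v_j)-\mathbb E\min_j(c_j+v_j)=\int h\Big[1-\prod_j(1-s_j)_+e^{s_j}\Big]du\le\frac{\tau_2}{2n}+\frac{\tau_3}{2n^2}.$$
Now apply (3) with prices $v_j$, noting that $\mathbb E\min_j(\tilde c_j+v_j)-\sum_jY_jv_j/n=\psi$. ∎

### 3.4 Main Results

For $0<\alpha\le1$, let $\mu_\alpha\in\mathcal P$ be the measure with quantile function
$$x_\alpha(z)=-\alpha^{-1}\ln(1-\min(z,\alpha)),\qquad0<z<1.$$
Let $v,H,G,k,\tau_2$ be the objects attached to $\mu_\alpha$. Equations (5) become
$$G(y)=\int_{\mathbb R}\lambda(u-y)e^{-H(u)}du,\qquad H(u)=\int_{y_0}^\infty\lambda(u-y)e^{-\alpha G(y)}dy,\tag{12}$$
where $y_0=v(x_\alpha(\alpha))$ for $\alpha<1$, and $y_0=-\infty$ for $\alpha=1$. Define
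$$f_D(\alpha)=\psi(\mu_\alpha)=D\int_{\mathbb R}He^{-H}du,$$
$$g_D(\alpha)=\beta_D(\alpha)+\frac12\int_0^1\!\!\int_0^1k(x_\alpha(z),x_\alpha(z'))\,\Sigma_\alpha(z,z')\,dz\,dz'-\frac{\tau_2}2,\tag{13}$$
where, with $s=\min(z,z',\alpha)$,
$$\beta_D(\alpha)=\frac1{2\alpha}\Big[\mathbf 1_{\alpha<1}\,|v'(x_\alpha(\alpha))|-\int x^2|v'(x)|\,d\mu_\alpha\Big],\qquad\Sigma_\alpha(z,z')=\frac{s}{\alpha^2(1-s)}-\frac{x_\alpha(z)x_\alpha(z')}{\alpha}.$$

Recall that $\alpha=m/n$. A sequence of sizes with $n\to\infty$ is *regular with limit $\alpha_0$* if $\alpha\to\alpha_0\in(0,1)$, or if $m=n$ throughout and $\alpha_0=1$.

We need one more lemma, proved in Appendix A. Let $Y(z)=Y_{(\lceil nz\rceil)}$ be the quantile function of $\hat\mu$. Put $\chi(z)=Y(z)-x_\alpha(z)$ and $\ell(z)=1-\ln(1-z)$. Let $M(z)=m(1-z)$ for $z\le\alpha$, and $M(z)=n(1-z)$ for $z>\alpha$.

**Lemma 7.** *Let $\varphi(x)=-\int_1^xv_{\mu_\alpha}$. For all $1\le m\le n$ and $p\ge2$:*

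1. *$\min(z/\alpha,1)\le x_\alpha(z)\le\ell(z)$, $\ \|Y(z)\|_p\lesssim\ell(z)$, and $\|\chi(z)\|_p\lesssim M(z)^{-1/2}$.*
2. *$|\mathbb E\varphi(Y_1)-\int\varphi\,d\mu_\alpha|\lesssim1/n$.*

*Along a regular sequence with limit $\alpha_0$,*
$$n\,\mathbb E[\chi(z)\chi(z')]\to\Sigma_{\alpha_0}(z,z'),\qquad n\Big(\mathbb E\varphi(Y_1)-\int\varphi\,d\mu_\alpha\Big)\to\beta_D(\alpha_0).$$

**Theorem 1.** *For each real $D\ge1$ there is $A_D<\infty$ such that*
$$|\mathcal C(m,n)-f_D(m/n)|\le A_D/n\qquad\text{for all }1\le m\le n.$$

**Theorem 2.** *Along every regular sequence with limit $\alpha_0$,*
$$\mathcal C(m,n)=f_D(m/n)+\frac{g_D(\alpha_0)}n+o(1/n).$$

**Proof of Theorems 1 and 2.** By Lemma 7(1) and (7), the variables $\sigma(\hat\mu)$, $\int x^4d\hat\mu$, $\tau_2(\hat\mu)$ and $\tau_3(\hat\mu)$ are bounded in every $L^p$, uniformly in $m$ and $n$. Apply Lemma 5 with $\mu=\mu_\alpha$ and $\nu=\hat\mu$, noting that
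$$\Delta(x)=\int_0^1\big(\mathbf 1_{Y(z)>x}-\mathbf 1_{x_\alpha(z)>x}\big)dz .$$
Together with Lemmas 2 and 6, this gives
$$\mathcal C(m,n)-f_D(\alpha)=\Big(\mathbb E\varphi(Y_1)-\int\varphi\,d\mu_\alpha\Big)+\iint\mathbb E\big[\chi(z)\chi(z')\bar k(z,z')\big]dz\,dz'-\frac{\mathbb E\tau_2(\hat\mu)}{2n}+O(n^{-2}).\tag{14}$$
Here $\bar k(z,z')$ is the average of $\int_0^1(1-t)k_{(1-t)\mu_\alpha+t\hat\mu}(x,x')\,dt$ over $x$ between $x_\alpha(z)$ and $Y(z)$, and over $x'$ between $x_\alpha(z')$ and $Y(z')$.

The average of $x^{-1/2}$ between two numbers $a,b>0$ is at most $2a^{-1/2}$. So (9), Lemma 7(1) and Hölder's inequality give
$$\mathbb E|\chi(z)\chi(z')\bar k(z,z')|\lesssim W(z)W(z'),\qquad W(z)=M(z)^{-1/2}\Big(\sqrt{\alpha/z}\,\mathbf 1_{z\le\alpha}+\ell(z)\Big).$$
Moreover, $\int_0^1W\lesssim\alpha m^{-1/2}+n^{-1/2}\lesssim n^{-1/2}$. Every term of (14) is therefore $O(1/n)$, which proves Theorem 1.

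Along a regular sequence, $\hat\mu\to\mu_{\alpha_0}$ weakly in probability, and its fourth moments are tight. Lemma 4 gives $\tau_2(\hat\mu)\to\tau_2(\mu_{\alpha_0})$ and, for fixed $z,z'$,
$$\bar k(z,z')\to\tfrac12k_{\mu_{\alpha_0}}(x_{\alpha_0}(z),x_{\alpha_0}(z')).$$
Both limits hold in probability, and hence in $L^2$ by the moment bounds. Since $\alpha$ is bounded below, $\sqrt nW$ has a fixed integrable majorant. Multiply (14) by $n$, and apply Lemma 7 and dominated convergence. This proves Theorem 2. ∎

We next return to the regime of (1).

**Corollary.** *Let $G_0(y)=\int_0^\infty\lambda(t)e^{-\Lambda(t+y)}dt$ and $\kappa_D=\int_0^\infty G_0^2\,dy\,\big/\big(2\Gamma(1+1/D)\big)$. Then*
$$\frac{\mathbb E[C^*(m,n)]}{\mathbb E[C^*(1,n)]}=1+\kappa_D\alpha+O(\alpha^2+1/n).$$

**Proof.** We may assume $\alpha\le1/2$. Apply (11) with $\mu=\delta_1$ and $\nu=\mu_\alpha$. Here $v_\mu=G_0^{-1}$ and $\psi(\delta_1)=\Gamma(1+1/D)$. On $(0,1)$ we have $\Delta(x)=e^{-\alpha x}-1$, and $\Delta$ vanishes beyond $1+O(\alpha)$. By (8) and (9),
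$$f_D(\alpha)=\Gamma(1+1/D)+\alpha\int_0^1x\,v_\mu(x)\,dx+O(\alpha^2).$$
The integral equals $\frac12\int_0^\infty G_0^2\,dy$. Now apply Theorem 1. ∎

For example, $\kappa_1=1/4$ and $\kappa_2=(\sqrt2-1)/3\approx0.138$. The corresponding slopes of the bound (1) are $1/2$ and about $0.564$.

The error order in Theorem 1 is sharp for every $D$. Indeed, Lemmas 2 and 6 give $\mathcal C(1,n)=\Gamma(1+1/D)-\Gamma(2+1/D)/(2Dn)+O(n^{-2})$, whereas $f_D(1/n)>\Gamma(1+1/D)$ for large $n$.

## 4. Insights on the Replica Formula

Let $\alpha=1$. System (12) is invariant under $(H,G)\mapsto(G(-\,\cdot),H(-\,\cdot))$. By uniqueness, we may translate $v$ so that $G(y)=H(-y)$. Then $H$ is the solution of the Mézard–Parisi equation
$$H(u)=\int\lambda(u+y)e^{-H(y)}dy .$$
Caracciolo et al. (2017, Eqs. (13), (73) and (75)) predict the $1/n$ coefficient for power-law costs. In their notation, $r=D-1$, $\eta_0=D$ and $H(u)=\hat G_r(\Gamma(D+1)^{1/D}u)$. Their prediction reads
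$$g_D^{\rm rep}=-\frac{\Gamma(2D)}{D\,\Gamma(D)^2}\int H(u)H(-u)\,du-\frac1{2\|H'\|^2}.\tag{15}$$

**Theorem 3.** *As $D\to\infty$,*
$$D^3\big(g_D(1)-g_D^{\rm rep}\big)\longrightarrow-(\zeta(2)-1)(2-\zeta(2))\approx-0.229 .$$
*In particular, prediction (15) is false for all sufficiently large $D$.*

**Proof.** We have $(\lambda*\lambda)(t)=D^2\Gamma(D)^2\,t_+^{2D-1}/\Gamma(2D)$. The first term of (15) therefore equals
$$-D\iint(u+y)_+^{2D-1}h(u)h(y)\,du\,dy=-\tau_2/2 .$$
Substituting $x=H(u)$ gives $\beta_D(1)=-\|H\|^2/2$ and $\langle H,H'\rangle=1$.

Let $X$ be a standard exponential. The *residual* of a function of $X$ is that function minus its $L^2$ projection onto the affine functions of $X$. Under $x=-\ln(1-z)$, the measure $\Sigma_1\,dz\,dz'$ has density $e^{-\max(x,x')}-(1+xx')e^{-x-x'}$. This is the covariance of the residuals of $\mathbf 1_{X>x}$ and $\mathbf 1_{X>x'}$.

Let $\eta$ be the residual of the vector-valued function $w(X)=\Lambda(\cdot-v(X))=\int_0^Xb_x\,dx$. The double integral in (13) then equals $\mathbb E\langle\eta,Q\eta\rangle$. Also $\eta\perp H'$, because $\langle w(X),H'\rangle=X$ by (6). Hence
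$$2\big(g_D(1)-g^{\rm rep}_D\big)=\mathbb E\langle\eta,Q\eta\rangle-\operatorname{dist}(H,\mathbb RH')^2.\tag{16}$$
Put $P=\zeta(2)-1$. Appendix B proves that
$$D^3\operatorname{dist}(H,\mathbb RH')^2\to P,\qquad D^3\,\mathbb E\langle\eta,Q\eta\rangle\to P(2P-1).\tag{17}$$
The required limit is therefore $-P(1-P)$. ∎

## 5. Conclusion

For power-law costs, the expected optimal cost of RBMP-I is determined up to a relative error $O(1/n)$ at every ratio of demand to supply. Along regular sequences, the next term is given by (13). For large $D$, that term differs from the replica value.

The constant $A_D$ and the threshold on $D$ in Theorem 3 are not made explicit, so we do not decide whether (15) already fails at $D=2$. The two geometric models of Shen et al. (2024) are not covered.

## References

- Aldous, D. (2001). The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18, 381–418.
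- Buck, M., Chan, C., Robbins, D. (2002). On the expected value of the minimum assignment. *Random Structures & Algorithms* 21, 33–58.
- Campi, M., Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19, 1211–1230.
- Caracciolo, S., D'Achille, M., Malatesta, E., Sicuro, G. (2017). Finite-size corrections in the random assignment problem. *Phys. Rev. E* 95, 052129. arXiv:1702.05991.
- Caracciolo, S., Sicuro, G., Sportiello, A. (2026). Spanning trees in the assignment problem: two theorems and two conjectures. arXiv:2608.22308.
- Kitagawa, J., Mérigot, Q., Thibert, B. (2019). Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* 21, 2603–2651.
- Larsson, J. (2021). The minimum perfect matching in pseudo-dimension $0<q<1$. *Combin. Probab. Comput.* 30.
- Linusson, S., Wästlund, J. (2004). A proof of Parisi's conjecture on the random assignment problem. *Probab. Theory Related Fields* 128, 419–440.
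- Mézard, M., Parisi, G. (1985). Replicas and optimization. *J. Physique Lett.* 46, 771–778.
- Mordant, G. (2026). A central limit theorem for the random assignment problem. arXiv:2608.05123.
- Nair, C., Prabhakar, B., Sharma, M. (2005). Proofs of the Parisi and Coppersmith–Sorkin random assignment conjectures. *Random Structures & Algorithms* 27, 413–444.
- Parisi, G., Ratiéville, M. (2002). On the finite size corrections to some random matching problems. *Eur. Phys. J. B* 29, 457–468.
- Postnikov, A. (2009). Permutohedra, associahedra, and beyond. *Int. Math. Res. Not.* 2009, 1026–1106.
- Salez, J. (2015). The Mézard–Parisi equation for matchings in pseudo-dimension $d>1$. *Electron. Commun. Probab.* 20, 1–7.
- Shen, S., Zhai, Y., Ouyang, Y. (2024). Expected optimal distances of random bipartite matching in $D$-dimensional spaces. arXiv:2406.12174.
- Shkrob, J. (2026). Free energy of the bipartite random assignment problem. arXiv:2611.30801.
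- Wästlund, J. (2012). Replica symmetry of the minimum matching. *Ann. of Math.* 175, 1061–1091.

## Appendix A. Proof for Lemma 7

**Moments.** By Rényi's representation, the variables $E_l=(n-l+1)(X_{(l)}-X_{(l-1)})$, with $X_{(0)}=0$, are i.i.d. standard exponentials. Also $T=\sum_{l\le m}E_l$. The vector $\xi=(mE_l/T)_{l\le m}$ is independent of $T$, so $\xi_l=\mathbb E[E_l\mid\xi]$. With $i=\min(\lceil nz\rceil,m)$,
$$Y(z)=\sum_{l\le i}d_l\xi_l,\qquad d_l=\frac1{\alpha(n-l+1)},\qquad0\le d_l-\frac1m\le\alpha d_l.$$
So $\bar Y(z)=\mathbb EY(z)$ lies between $i/m$ and $1+\ell(z)$, and $\|Y(z)\|_p\lesssim\ell(z)$. The bounds on $x_\alpha$ follow by integrating $\frac1\alpha\le\frac1{\alpha(1-t)}\le\frac1\alpha+\frac1{1-t}$ over $0\le t\le\min(z,\alpha)$.

By the Jensen and Marcinkiewicz–Zygmund inequalities, $\|\sum_lc_l(\xi_l-1)\|_p^2\lesssim\sum_lc_l^2$ for any coefficients $c_l$. Since $n-i+1\ge n(1-z)$,
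$$\sum_{l\le i}d_l^2\le\frac{2i}{\alpha^2(n+1)(n-i+1)}\le\frac{2i}{m^2(1-z)} .$$
For $z>\alpha$ we may replace $d_l$ by $d_l-1/m$, because $\sum_l\xi_l=m$. In both cases,
$$\|Y(z)-\bar Y(z)\|_p^2\lesssim\frac{i}{m\,M(z)}.\tag{18}$$

For $z\le\alpha$, put $N=n(1-z)$. Comparing the harmonic sum with its integral gives
$$\alpha|\bar Y(z)-x_\alpha(z)|\le\max\Big(\frac1{n-i+1},\ \ln(1+1/N)\Big)\le\min(N^{-1},N^{-1/2}).$$
For $z>\alpha$, the same comparison gives $|\bar Y-x_\alpha|\le1/(n-m)$. If $z\le\alpha$ and $M<1/2$, then $\alpha>1/2$. So in all cases
$$|\bar Y-x_\alpha|\lesssim\min(M^{-1},M^{-1/2}).\tag{19}$$
This proves part 1. The covariance limit follows from (19), Riemann sums, and $\operatorname{Cov}(\xi_l,\xi_{l'})=(m\mathbf 1_{l=l'}-1)/(m+1)$.

**Bias for $\alpha\le1/2$.** By (8), $0\le\varphi''(x)\lesssim1+1/x$. Consequently, for $a,b>0$,
$$(1-t)\,\varphi''((1-t)a+tb)\lesssim1+1/a.\tag{20}$$
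Taylor's formula, (18) and $\bar Y\ge i/m$ give $0\le\mathbb E\varphi(Y(z))-\varphi(\bar Y(z))\lesssim1/M(z)$.

Both $\bar Y(z)$ and $x_\alpha(z)$ lie in $[\min(z/\alpha,1),2]$. So by (8) and (19),
$$|\varphi(\bar Y(z))-\varphi(x_\alpha(z))|\lesssim\big(1+\ln_+(\alpha/z)\big)/M(z).$$
For $z>\alpha$, the quantities being bounded do not depend on $z$, so there we may use $M=n-m\ge n/2$. For $z\le\alpha$ we have $M\ge m/2$. Integrating over $z$ gives $O(\alpha/m+1/n)=O(1/n)$.

**Bias for $\alpha$ bounded below.** The variable $S=T/m$ has mean $1$ and variance $1/m$, and is independent of $Y_1$. Also $Z_1/\alpha=SY_1$. Hence
$$\mathbb E\varphi(Z_1/\alpha)-\mathbb E\varphi(Y_1)=\mathbb E\Big[(S-1)^2Y_1^2\int_0^1(1-t)\,\varphi''\big((1-t+tS)Y_1\big)dt\Big].\tag{21}$$
By (20), this is $O(1/m)$.

Along a regular sequence, write $v=v_{\mu_{\alpha_0}}$. Then $\varphi''\to|v'|$ locally uniformly, $Y_1$ converges in law to $\mu_{\alpha_0}$, and $m(S-1)^2$ is bounded in $L^2$. By independence and uniform integrability, $n$ times (21) tends to $\frac1{2\alpha_0}\int x^2|v'|\,d\mu_{\alpha_0}$.

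If $m=n$, then $Z_1$ has law $\mu_1$, and we are done. Otherwise $Z_1=\min(X_1,-\ln B)$, where $-\ln B$ is the $m$-th smallest of $X_2,\dots,X_n$. The variable $B$ is Beta$(n-m,m)$, with mean $1-\alpha$ and variance $\alpha(1-\alpha)/(n+1)$.

Put $\Phi(b)=\mathbb E\varphi(\min(X_1,-\ln b)/\alpha)$. Then $\Phi(1-\alpha)=\int\varphi\,d\mu_\alpha$, and
$$0\le\Phi''(b)=\frac{\varphi''(-\alpha^{-1}\ln b)}{\alpha^2b}\lesssim\frac1{\alpha^2}\Big(\frac1b+\frac\alpha{1-b}\Big).$$
It follows that $(1-t)\Phi''((1-t)(1-\alpha)+tB)\lesssim\alpha^{-2}(1-\alpha)^{-1}$. Taylor's formula gives
$$\mathbb E\varphi(Z_1/\alpha)-\int\varphi\,d\mu_\alpha=\mathbb E\Phi(B)-\Phi(1-\alpha)=O(1/m).\tag{22}$$
For $\alpha_0<1$, the variable $n(B-1+\alpha)^2$ is bounded in $L^2$, so $n$ times (22) tends to $|v'(x_{\alpha_0}(\alpha_0))|/(2\alpha_0)$. Subtracting (21) from (22) gives part 2 for $\alpha>1/2$, and also the limit $\beta_D(\alpha_0)$. ∎

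## Appendix B. Proof for Equation (17)

In this appendix $D$ is large, and all constants, including $c,C>0$, are independent of $D$.

Substitute $u=\frac12+s/D$, and keep the letters $H,h,w,\eta$ for the rescaled functions. Squared norms are multiplied by $D$, while $K$ and $Q$ are unchanged. We must therefore prove (17) with $D^2$ in place of $D^3$.

Let $L_j(s)=(1+s/D)_+^{D-j}$ and $V=H^{-1}(X)$. Then
$$H(s)=\mathbb EL_0(s+V)=\int L_1(s+t)h(t)\,dt,\qquad H'(s)=\mathbb EL_1(s+V),\qquad w(x)=L_0(\cdot+H^{-1}(x)).$$
We use the bounds $1+s\le L_0(s)\le e^s$, and $L_j(s)\le e^s+e^{s/2}$ for $j\le2$.

**Step 1: $H(s)\to e^s$.** Let $H(s_0)=1$. Since $\mathbb P(V>s_0)=1/e$,
$$H(s)\ge L_0(s+s_0)/e.\tag{23}$$
Taking $s=s_0$ gives $s_0<1$. Taking $s=V$ shows that $\xi=L_0(s_0+V)$, which has mean $1$, satisfies $\xi\le eX$. Hence
$$1\le\mathbb E\xi^{1-1/D}\,\mathbb E\xi^{1+1/D}\le CH'(s_0),$$
and convexity gives $\mathbb P(V>s_0+t)\le e^{-ct}$ for $t\ge0$. The Paley–Zygmund inequality gives $\mathbb P(V>-s_0-\ln2)\ge\mathbb P(\xi>1/2)\ge c$. Together these imply $s_0\ge-C$.

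Now (23) gives $h(s)\le Ce^{-cs_+^2}$, and so $H(s)\le e^s\,\mathbb Ee^V\le Ce^s$. Thus every positive moment of $e^V$ and of $|V|$ is bounded.

Along any subsequence on which $V$ converges in law, $H(s)\to ae^s$ with $a=\lim\mathbb Ee^V>0$. The limit of $e^V$ is then exponential with mean $1/a$, so $a=1$. Hence $H(s)\to e^s$, and $V$ converges in law to $\ln X$.

**Step 2: the distance and the operator $Q$.** The probability density $e^{2s-e^s}$ has mean $\bar s=\mathbb E[X\ln X]$ and variance $P$. We have
$$D(H-H')(s)=\mathbb E[(s+V)L_1(s+V)]\to e^s(s+\bar s),\qquad H'(s)\to e^s .$$
Both functions are bounded in absolute value by $C(e^{2s}+e^{s/4})$. Dominated convergence gives $D^2\operatorname{dist}(H,\mathbb RH')^2\to P$.

In the same way, $\operatorname{tr}K=\iint L_1(s+t)^2h(s)h(t)\,ds\,dt\to1$. Since $K\ge0$ and $KH'=H'$, the norm of $Q-I$ on $H'^\perp$ tends to $0$. It remains to find the limit of $D^2\mathbb E\|\eta\|^2$.

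**Step 3: the residual.** Put $t=H^{-1}(x)$. Differentiating twice in $x$ and using $L_1(s)=(1+s/D)L_2(s)$, we get
$$Dw''(x)(s)=\Big(1-\frac1D\Big)\frac{L_2(s+t)\,\mathbb E[(V-s)L_2(t+V)]}{H'(t)^3}\ \longrightarrow\ \frac{e^s(\bar s-s)}x.\tag{24}$$
For fixed $x$, the convergence holds in $L^2(ds)$ after multiplication by $\sqrt h$. To dominate it in $x$, note that $\|Dw''(x)\|\le CI_1I_2^{1/2}/H'(t)^3$, where
$$I_1=\mathbb E[(1+|V|)L_2(t+V)],\qquad I_2=\int(1+s^2)L_2(s+t)^2h(s)\,ds .$$

*Case $x\le1$.* Here $t<1$. Fix $\epsilon=1/18$. Hölder's inequality gives
$$x\le H'(t)^{1-\frac1{D-1}}\big(\mathbb EL_1(t+V)^2\big)^{\frac1{D-1}},$$
so $H'(t)\ge cx^{1+\epsilon}$. Next, $L_2\le L_0^{1-\epsilon}(1+L_0)$, and $L_2^2=L_1^{1-\epsilon}L_0^\gamma$ for some $\gamma\in[\frac12,2]$. Apply Hölder's inequality with exponents $1/(1-\epsilon)$ and $1/\epsilon$, using the two expressions for $H(t)=x$ and the bounds of Step 1. This gives $I_1,I_2\le Cx^{1-\epsilon}$. Therefore $\|Dw''(x)\|\le Cx^{-7/4}$.

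*Case $x\ge1$.* Here $t\ge s_0$ and $H'(t)\ge c$. By (23), $L_0(t+s_0)\le ex$, so $t\le Cx$. Since $(\ln L_0)'\le2$ on $[-D/2,\infty)$, we get $L_2(s+t)\le1+L_0(s+t)\le Cxe^{2s_+}$. Also $L_2(s+t)\le e^{(s+t)/2}$ for $s\le-t$. Thus $I_1\le Cx$ and $I_2\le Cx^5$, so $\|Dw''(x)\|\le Cx^4$.

The function $D\int_1^x(x-x')w''(x')\,dx'$ differs from $Dw(x)$ by an affine function of $x$. By the two cases, its norm is at most $C(1+x^6)$. By (24) and dominated convergence, it tends to $e^s(\bar s-s)(x\ln x-x+1)$ in $L^2(e^{-x}dx\otimes ds)$, after multiplication by $\sqrt h$. Taking residuals,
$$D^2\,\mathbb E\|\eta\|^2\to P\,\big[\operatorname{Var}(X\ln X)-\operatorname{Cov}(X\ln X,X)^2\big].$$
Gamma integrals give $\operatorname{Var}(X\ln X)=\bar s^2+2\bar s+2P$ and $\operatorname{Cov}(X\ln X,X)=\bar s+1$. The limit is therefore $P(2P-1)$, which proves (17). ∎
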